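# Anchored Descent Methods for Convex Problems and a Sharp Inequality for Convex Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern-type anchoring is studied for convex minimization methods whose steps need not be nonexpansive in any fixed norm. In finite dimensions, every anchored method satisfying the sufficient decrease and relative error conditions is shown to converge to the minimizer nearest to the anchor, provided that a minimizer exists and the anchoring weights are nonincreasing, tend to zero and have divergent sum. This covers block forward-backward methods with metrics that vary arbitrarily within the usual step-size bounds. The proof rests on an inequality for the convex hulls of an arbitrary polygonal path in $\mathbb R^d$, whose exponent $2^{1-d}$ is optimal. In real Hilbert spaces, strong convergence is obtained under a restriction on the decay of the weights.

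## 1. Introduction and Preliminaries

In what follows, $H$ is a real Hilbert space and $P_C$ is the metric projection onto a nonempty closed convex set $C\subset H$. We write $t_+=\max\{t,0\}$.

A mapping $A:C\to H$ is $\beta$-inverse strongly monotone, where $\beta>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
A mapping $S:C\to C$ is a $\kappa$-strict pseudocontraction, where $\kappa\in[0,1)$, if $I-S$ is $\frac{1-\kappa}{2}$-inverse strongly monotone. Its fixed point set is denoted by $F(S)$.

Halpern [2] proposed to pull each iterate toward a fixed anchor $u$ with a weight $\alpha_n$, so that the iteration selects the solution nearest to $u$. He observed that this requires
$$\lim_{n\to\infty}\alpha_n=0,\qquad\sum_{n=1}^\infty\alpha_n=\infty.\tag{1.1}$$
Iiduka and Takahashi [3] applied this device to variational inequalities, assuming that the weights and the step sizes have summable increments. Yao and Yao [4] needed only (1.1) and step-size increments tending to zero. The article [1], which is the starting point of this work, extended their result as follows.

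**Theorem A** (see [1]). *Let $S:C\to C$ be a $\kappa$-strict pseudocontraction, let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse strongly monotone, and let $M,W$ be maximal monotone with domains in $C$. Suppose that*
$$\mathcal F=F(S)\cap(A+M)^{-1}(0)\cap(B+W)^{-1}(0)\ne\emptyset.\tag{1.2}$$
*Given $u,x_1\in C$, put*
$$y_n=(I+s_nW)^{-1}(x_n-s_nBx_n),\qquad z_n=(I+r_nM)^{-1}(y_n-r_nAy_n),$$
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\big(\delta_nz_n+(1-\delta_n)Sz_n\big),$$
*where $\alpha_n,\beta_n,\gamma_n\ge0$ add up to one. Suppose that $r_n,s_n,\delta_n,\beta_n$ stay in compact subsets of $(0,2\alpha)$, $(0,2\beta)$, $[\kappa,1)$, $(0,1)$, respectively, that the increments of $r_n,s_n,\delta_n$ tend to zero, and that (1.1) holds. Then $x_n\to P_{\mathcal F}u$.*

These results ask how freely the steps may vary without changing the limit. Their proofs use the nonexpansiveness of every step in one fixed norm. This property is lost when step sizes are replaced by varying matrices, or when blocks of variables are updated in turn. The standard theorem for operator-valued steps, which has no anchor, again requires summable variation; see also [6].

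**Theorem CV** (Combettes and Vũ [5]). *Let $M$ be maximal monotone and $A:H\to H$ be $\beta$-inverse strongly monotone, with $(A+M)^{-1}(0)\neq\emptyset$. Let $U_n$ be self-adjoint with $rI\le U_n\le r'I$, where $0<r\le r'<2\beta$. If $(1+\eta_n)U_{n+1}\ge U_n$ for a summable sequence $\eta_n\ge0$, then the iteration $x_{n+1}=(I+U_nM)^{-1}(x_n-U_nAx_n)$ converges weakly to a zero of $A+M$.*

We ask whether anchoring needs a fixed norm at all when the operators come from convex functions. Let $f:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, let $V:H\to\mathbb R$ be convex and continuous, and put $F_n=f+\alpha_nV$ with $\alpha_n>0$. We call $\{x_n\}\subset\operatorname{dom}f$ an *anchored descent sequence* if there are $a,b>0$ such that, for all $n\ge1$,
$$F_n(x_{n+1})+a\|x_{n+1}-x_n\|^2\le F_n(x_n),\tag{1.3}$$
$$\|w_{n+1}\|\le b\|x_{n+1}-x_n\|\quad\text{for some }w_{n+1}\in\partial F_n(x_{n+1}).\tag{1.4}$$
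These are the sufficient decrease and relative error conditions of Attouch, Bolte and Svaiter [7], applied to a moving objective. The choice $V=\frac12\|\cdot-u\|^2$ corresponds to Halpern's anchor, since a gradient step of size $r$ for $F_n$ is then
$$r\alpha_nu+(1-r\alpha_n)x_n-r\nabla f(x_n).$$

Selection theorems under (1.1) are known for the proximal method [8], the projected gradient method [9] and monotone flows [10]. They rely on the squared distance to a solution in a fixed norm. The theory of [7] avoids this distance, but it assumes the Kurdyka–Łojasiewicz inequality and proceeds by showing that the iterates have finite length. That route is closed here. Bolte and Pauwels [11] constructed a smooth convex function on the plane whose Tikhonov path has infinite length, and an anchored proximal sequence follows such a path as closely as desired if its weights are held constant for long periods.

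Our main convergence result, Theorem 2.2, shows that in $\mathbb R^d$, for nonincreasing weights satisfying (1.1), every anchored descent sequence with $V=\frac12\|\cdot-u\|^2$ converges to the minimizer of $f$ nearest to $u$. The only further assumption on $f$ is that it has a minimizer. To our knowledge, this is the first selection theorem for general descent methods that allows all such weights. It gives convergent block forward-backward methods with no condition linking one metric to the next (Theorem 2.4), and it applies to (1.2) for potential operators (Corollary 2.5). Examples show that monotone weights, finite dimension and the potential structure cannot simply be dropped. Theorem 2.3 gives a substitute in Hilbert spaces.

The main tool, Theorem 2.1, concerns an arbitrary polygonal path in $\mathbb R^d$. It bounds the sum of the distances from each vertex to the convex hull of its predecessors by a sublinear power of the length, and it determines the best power. The closest earlier results known to us are the length bounds for self-contracted curves and their relaxations [12–15]. The idea of averaging the growth of a hull over directions goes back to Manselli and Pucci [12]. Those results impose a geometric condition at every point of the curve. Here no such condition is imposed, which matters because an anchored sequence can repeatedly move away from the minimizers of $f$.

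Three standard facts will be used.

**Lemma 1.1** (see [16]). *For $f$ and $V$ as above and $\alpha>0$, one has $\partial(f+\alpha V)=\partial f+\alpha\partial V$.*

**Lemma 1.2** (see [16]). *If $h:H\to\mathbb R$ has a $\mu$-Lipschitz gradient, then*
$$h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\tfrac\mu2\|y-x\|^2,\quad\forall x,y\in H.$$

**Lemma 1.3** (see [17]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\delta_n+\varepsilon_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\limsup\delta_n\le0$, $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. Then $s_n\to0$.*

## 2. Main Results

**Theorem 2.1.** *Let $K\subset\mathbb R^d$ be nonempty and convex, and let $z_1,\dots,z_N\in\mathbb R^d$. Put $K_0=K$, $K_j=\operatorname{conv}(K\cup\{z_1,\dots,z_j\})$ and*
$$\sigma=\sum_{j=1}^N\operatorname{dist}(z_j,K_{j-1}),\qquad\delta=\max_j\operatorname{dist}(z_j,K),\qquad L=\delta+\sum_{j=2}^N\|z_j-z_{j-1}\|.$$
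*Then*
$$\sigma\le450\,d^{5/2}L^{1-\theta}\delta^{\theta},\qquad\theta=2^{1-d}.\tag{2.1}$$
*For $d\ge2$, the exponent $\theta$ cannot be replaced by any number in $(\theta,1]$, even if the factor $450\,d^{5/2}$ is replaced by another constant depending only on $d$.*

*Proof.* If $\delta=0$, then $\sigma=0$, so we assume $\delta>0$. Steps 1–4 prove (2.1), and Step 5 proves optimality.

*Step 1. Reduce the estimate to slices of a cube.*

Define
$$\chi_j(v)=\sup_{y\in K_j}\langle v,y\rangle\in(-\infty,\infty],\qquad\varphi_j(v)=\big(\langle v,z_j\rangle-\chi_{j-1}(v)\big)_+.$$
The function $\varphi_j$ is positively homogeneous, and its supremum on the unit sphere is $\operatorname{dist}(z_j,K_{j-1})$. For an interval of indices $I=[s,t]$, put
$$\Gamma_I(v)=\max_{j\in I}\langle v,z_j\rangle-\chi_{s-1}(v),\qquad\Lambda_I=\sum_{j=s+1}^t\|z_j-z_{j-1}\|_1.$$
If $\chi_0(v)<\infty$, then $\varphi_j(v)=\chi_j(v)-\chi_{j-1}(v)$. Otherwise all $\varphi_j(v)$ vanish. In both cases,
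$$\sum_{j\in I}\varphi_j(v)=\Gamma_I(v)_+.\tag{2.2}$$

A *$k$-slice* is a subset of $[-1,1]^d$ obtained by fixing the values of $d-k$ coordinates. For such a set $Q$, let $\sigma(Q)=\sum_j\sup_Q\varphi_j$. Let $\sigma_k$ be the supremum of $\sigma(Q)$ over all $k$-slices, and put $\Lambda=\sqrt d\,L$.

Every ray from the origin meets one of the $2d$ facets of the cube at a point of norm at least $1$. All points of the cube have norm at most $\sqrt d$. Together with (2.2) and the obvious bound $\sigma\le L$, these facts give
$$\sigma\le2d\,\sigma_{d-1},\qquad\sigma_0\le\sqrt d\,\delta,\qquad\sigma_0\le\sigma_1\le\dots\le\sigma_{d-1}\le\Lambda.\tag{2.3}$$

*Step 2. Divide the indices into blocks.*

Fix $1\le k\le d-1$, a $k$-slice $Q$, points $v_1,\dots,v_N\in Q$ and $\varepsilon>0$. Let $J=\{j:\varphi_j(v_j)>0\}$. We cover $J$ by disjoint blocks as follows. Let $s$ be the first element of $J$ not yet covered, and let $t$ be the first later element of $J$ with $\|v_t-v_s\|_\infty>\varepsilon$. Then $[s,t]$ is a *complete* block. If there is no such $t$, the last block is $[s,N]$, and it is called *incomplete*. Put $b_I=\sum_{j\in I}\varphi_j(v_j)$.

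Consider a block $I$ beginning at $s$. If $i<j$ belong to $J\cap I$ and $\|v_j-v_s\|_\infty\le\varepsilon$, then $z_i\in K_{j-1}$, so
$$\langle v_s,z_j-z_i\rangle\ge\varphi_j(v_j)-\varepsilon\|z_j-z_i\|_1.$$
We sum these inequalities over consecutive elements of $J\cap I$, omitting $t$ if $I$ is complete, and add $\langle v_s,z_s\rangle-\chi_{s-1}(v_s)=\varphi_s(v_s)$. For an incomplete block, this and (2.2) yield
$$b_I\le\Gamma_I(v_s)+\varepsilon\Lambda_I\le\sigma_0+\varepsilon\Lambda_I.\tag{2.4}$$
For a complete block, we obtain $b_I-\varphi_t(v_t)\le\Gamma_I(v_s)+\varepsilon\Lambda_I$. Moreover,
$$\Gamma_I(v_s)\ge\varphi_s(v_s)>0,\qquad\Gamma_I(v_t)\ge\varphi_t(v_t)>0.$$
Thus the two points $v_s,v_t$ can be labelled $p,p'$ so that
$$\Gamma_I(p)\ge\tfrac12(b_I-\varepsilon\Lambda_I),\qquad\Gamma_I(p)>0,\qquad\Gamma_I(p')>0,\qquad\|p-p'\|_\infty>\varepsilon.\tag{2.5}$$

*Step 3. Show that $\sigma_k\le15\sqrt{d\Lambda\sigma_{k-1}}$.*

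Let $I$ be complete. Choose $z,z'\in\{z_j:j\in I\}$ maximizing $\langle p,\cdot\rangle$ and $\langle p',\cdot\rangle$, respectively. For $v=(1-\tau)p+\tau p'$ with $\tau\in[0,1]$, we have
$$\begin{aligned}\max_{j\in I}\langle v,z_j\rangle&\ge\langle v,(1-\tau)z+\tau z'\rangle\\&=(1-\tau)\langle p,z\rangle+\tau\langle p',z'\rangle-\tau(1-\tau)\langle p'-p,z'-z\rangle.\end{aligned}$$
Since $\chi_{s-1}$ is convex and finite at $p$ and $p'$, it follows that
$$\Gamma_I(v)\ge(1-\tau)\Gamma_I(p)+\tau\Gamma_I(p')-\tau\|p-p'\|_\infty\Lambda_I.$$
Restrict $\tau$ to $0\le\tau\le\varepsilon/(2\|p-p'\|_\infty)$. Then $\tau<1/2$, and (2.5) gives
$$\Gamma_I(v)\ge\tfrac14(b_I-3\varepsilon\Lambda_I).\tag{2.6}$$
These points $v$ form a segment in $Q$. Along it, one of the $k$ free coordinates, say the coordinate $i_I$, runs through an interval $R_I\subset[-1,1]$ of length $\varepsilon/2$.

Now fix a free coordinate $i$ and $r\in[-1,1]$. Let $Q'\subset Q$ be the $(k-1)$-slice on which that coordinate equals $r$. It meets the segment of every complete block with $i_I=i$ and $r\in R_I$. The blocks are disjoint, so (2.2) and (2.6) imply
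$$\sum_{I:\ i_I=i,\ r\in R_I}\tfrac14(b_I-3\varepsilon\Lambda_I)\le\sigma(Q')\le\sigma_{k-1}.$$
Integration in $r$ and summation in $i$ give
$$\frac\varepsilon8\sum_{I\text{ complete}}(b_I-3\varepsilon\Lambda_I)\le2k\,\sigma_{k-1}.$$
We combine this with (2.4), use $\sum_I\Lambda_I\le\Lambda$, and take the supremum over the $v_j$ and $Q$. The result is
$$\sigma_k\le3\varepsilon\Lambda+\Big(\frac{16k}{\varepsilon}+1\Big)\sigma_{k-1}.$$
Taking the infimum over $\varepsilon>0$ and using $\sigma_{k-1}\le\Lambda$, we obtain
$$\sigma_k\le\sigma_{k-1}+2\sqrt{48k\Lambda\sigma_{k-1}}\le15\sqrt{d\Lambda\sigma_{k-1}}.$$

*Step 4. Show that (2.1) holds.*

By Step 3 and (2.3), the numbers $y_k=\sigma_k/(225d\Lambda)$ satisfy $y_k\le\sqrt{y_{k-1}}$ and $y_0\le\delta/L$. Hence $y_{d-1}\le(\delta/L)^\theta$. The first inequality in (2.3) now gives (2.1).

*Step 5. Show that the exponent is optimal.*

Let $k=d-1\ge1$, and let $m\ge2$ be an integer. Put $m_i=m^{2^{i-1}}$ for $1\le i\le k$, $P=m_1\cdots m_k$ and $T=m_k^2$. Then
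$$m_i=m\,m_1\cdots m_{i-1},\qquad T=mP,\qquad m=T^\theta.$$
For integers $0\le\xi_i<m_i$ and $0\le\tau<T$, define
$$z(\xi,\tau)=\big(m_1\xi_1,\dots,m_k\xi_k,\ \|\xi\|^2-\tau\big).$$
Order these $PT$ points lexicographically by $(\tau,\xi_k,\dots,\xi_1)$. The first is the origin. Take $K=\{0\}$, and let $z_1,\dots,z_N$ be the remaining points.

The vector $v=(2\xi_1/m_1,\dots,2\xi_k/m_k,-1)$ has norm at most $2\sqrt d$. Whenever $(\xi',\tau')$ precedes $(\xi,\tau)$,
$$\langle v,z(\xi,\tau)-z(\xi',\tau')\rangle=\|\xi-\xi'\|^2+\tau-\tau'\ge1.$$
Therefore
$$\sigma\ge\frac{PT-1}{2\sqrt d}=\frac{T^{2-\theta}-1}{2\sqrt d}.$$

The index $\xi_i$ runs through $PT/(m_1\cdots m_i)$ cycles. In each cycle, both $m_i\xi_i$ and $\xi_i^2$ have total variation at most $2m_i^2$. Thus $\xi_i$ contributes at most $4mPT=4T^2$ to the length, while $\tau$ contributes at most $T$. For fixed $d$, it follows that $\delta=O(T)$ and $L=O(T^2)$. If $\theta<\theta'\le1$, then
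$$L^{1-\theta'}\delta^{\theta'}=O(T^{2-\theta'})=o(\sigma)\quad\text{as }m\to\infty.\qquad\square$$

We now turn to the selection theorem. Its growth condition admits $\frac12\|\cdot-u\|^2$, every norm, and every strongly convex function with Lipschitz gradient.

**Theorem 2.2.** *Let $f:\mathbb R^d\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, with $Z=\operatorname{argmin}f\ne\emptyset$. Let $V:\mathbb R^d\to\mathbb R$ be convex, and let $\{x_n\}$ be an anchored descent sequence. Suppose that*

(a) *there are $p\ge1$ and $c_1,c_2>0$ such that $c_1\|x\|^p\le V(x)\le c_2\|x\|^p$ whenever $\|x\|$ is sufficiently large;*

(b) *$0<\alpha_{n+1}\le\alpha_n$ for all $n$;*

(c) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

*Then $\{x_n\}$ is bounded, $f(x_n)\to\min f$, and every cluster point minimizes $V$ over $Z$. In particular, if $V=\frac12\|\cdot-u\|^2$, then $x_n\to P_Zu$.*

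*Proof.* By (a), $V$ is bounded below and attains its minimum over $Z$ at some point $q$. Adding a constant, we may assume $V\ge0$. Write $\ell_n=\|x_{n+1}-x_n\|$, $f_n=f(x_n)$ and $V_n=V(x_n)$. There are five steps.

*Step 1. Show that $\ell_n\to0$ and that $\{f_n\}$ is bounded.*

By (b) and (1.3),
$$\min f\le f_{n+1}\le F_{n+1}(x_{n+1})\le F_n(x_n)-a\ell_n^2.$$
Both assertions follow.

*Step 2. Estimate the change of $V$ on an interval where $V_n>V(q)$.*

Let $2\le s\le t$, $G>0$ and $\rho\in(0,1]$. Suppose that all subgradients of $V$ at $x_{s-1},\dots,x_t$ have norm at most $G$, and that
$$V_n-V(q)\ge\rho G\|x_n-q\|>0,\quad s\le n\le t.\tag{2.7}$$
Put $\gamma=\min\{1,a\rho/(2b)\}$ and $\delta=\max_{s\le n\le t}\operatorname{dist}(x_n,Z)$. We claim that
$$V_t-V_{s-1}+\frac{\gamma G}{2}\sum_{n=s}^{t-1}\ell_n\le G\,(2\ell_{s-1}+C_0\delta),\tag{2.8}$$
where $C_0$ depends only on $d$ and $\gamma$.

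The bound on the subgradients gives $|V_{n+1}-V_n|\le G\ell_n$ for $s-1\le n<t$. For $s\le n\le t$, we have
$$\langle w_n,x_n-q\rangle\ge F_{n-1}(x_n)-F_{n-1}(q)\ge\alpha_{n-1}(V_n-V(q)).$$
Hence (1.4) and (2.7) imply
$$\rho G\alpha_{n-1}\le\|w_n\|\le b\ell_{n-1}.\tag{2.9}$$
By Lemma 1.1, there is $\zeta_n\in\partial f(x_n)$ with
$$\|\zeta_n\|\le\|w_n\|+\alpha_{n-1}G\le2b\ell_{n-1}/\rho.\tag{2.10}$$

Since $f_n$ need not decrease, we compare it with its largest future value. Define
$$\bar f_n=\max_{n\le j\le t}f_j,\qquad E_n=V_n-\frac{\bar f_n-f_n}{\alpha_n},\qquad s\le n\le t.$$
Then $E_t=V_t$ and $E_s\le V_s$. For $s\le n<t$, put $\eta_n=\bar f_n-\bar f_{n+1}\ge0$. Using first (b) and then (1.3), we get
$$E_{n+1}-E_n\le V_{n+1}-V_n+\frac{f_{n+1}-f_n+\eta_n}{\alpha_n}\le\frac{\eta_n-a\ell_n^2}{\alpha_n}.$$
Let $J$ be the set of $n\in[s,t-1]$ with $\eta_n>a\ell_n^2/2$. If $n\in[s,t-1]\setminus J$, then (2.9) at the index $n+1$ yields
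$$E_{n+1}-E_n\le-\frac{a\ell_n^2}{2\alpha_n}\le-\gamma G\ell_n.$$
If $n\in J$, then $\eta_n>0$. Thus $\bar f_n=f_n$ and $E_n=V_n$, so
$$E_{n+1}-E_n\le V_{n+1}-V_n\le G\ell_n.$$
Summing over $n$, we obtain
$$V_t-V_s\le-\gamma G\sum_{n=s}^{t-1}\ell_n+2G\sum_{n\in J}\ell_n.\tag{2.11}$$

It remains to control the last sum. Let $D_n$ be the distance from $x_n$ to $\operatorname{conv}(Z\cup\{x_{n+1},\dots,x_t\})$. Every $y$ in this hull satisfies $f(y)\le\bar f_{n+1}$. For $n\in J$, therefore,
$$\eta_n=f_n-\bar f_{n+1}\le f(x_n)-f(y)\le\|\zeta_n\|\,\|x_n-y\|.$$
By (2.10) and the definition of $J$, this gives
$$\ell_n^2\le\frac2\gamma\,\ell_{n-1}D_n,\quad n\in J.$$
Put $\Lambda=\delta+\sum_{n=s-1}^{t-1}\ell_n$. Apply Theorem 2.1 with $K=Z$ to the reversed sequence $x_t,x_{t-1},\dots,x_s$. It gives
$$\sum_{n=s}^{t-1}D_n\le450\,d^{5/2}\Lambda^{1-\theta}\delta^\theta.$$
The Cauchy–Schwarz and Young inequalities now imply
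$$2\sum_{n\in J}\ell_n\le60\,d^{5/4}\gamma^{-1/2}\Lambda^{1-\theta/2}\delta^{\theta/2}\le\frac\gamma2\Lambda+C'\delta,$$
where $C'$ depends only on $d$ and $\gamma$. Substituting this into (2.11) and adding $V_s-V_{s-1}\le G\ell_{s-1}$ proves (2.8) with $C_0=C'+1$.

*Step 3. Show that $\{x_n\}$ is bounded.*

Suppose otherwise. For large $R$, let $t$ be the first index with $V_t>2R^p$, and let $s$ be the least index such that $V_n>R^p$ for all $s\le n\le t$. Then $s\ge2$ and $V_{s-1}\le R^p$.

By (a) and Step 1, there is $C_1$, independent of $R$, such that $\|x_n-q\|\le C_1R$ for all $n\le t$. If $n\le t$ and $0\ne v\in\partial V(x_n)$, then
$$R\|v\|\le V(x_n+Rv/\|v\|)\le C_2R^p,$$
with $C_2$ independent of $R$. Also $V_n-V(q)\ge R^p/2$ on $[s,t]$ for large $R$. Thus Step 2 applies with $G=C_2R^{p-1}$ and $\rho=\min\{1,1/(2C_1C_2)\}$. It gives
$$R\le C_2(2\ell_{s-1}+C_0\delta),$$
where $C_0$ does not depend on $R$. Consequently, there are $c>0$, numbers $R_j\to\infty$ and iterates $y_j$ with
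$$\|y_j-q\|\le C_1R_j,\qquad\operatorname{dist}(y_j,Z)\ge cR_j.\tag{2.12}$$

Passing to a subsequence, let $(y_j-q)/R_j\to e$. For each $\tau\ge0$ and all large $j$, convexity gives
$$f\Big(q+\frac{\tau}{R_j}(y_j-q)\Big)\le f(q)+\frac{\tau}{R_j}\big(f(y_j)-f(q)\big).$$
By Step 1 and lower semicontinuity, $q+\tau e\in Z$. Hence
$$\operatorname{dist}(y_j,Z)\le\|y_j-q-R_je\|=o(R_j),$$
which contradicts (2.12).

*Step 4. Show that $f_n\to\min f$ and $\operatorname{dist}(x_n,Z)\to0$.*

By (1.4) and $V\ge0$,
$$f_n-f(q)\le b\ell_{n-1}\|x_n-q\|+\alpha_{n-1}V(q)\to0.$$
Thus every cluster point lies in $Z$. Since $\{x_n\}$ is bounded, $\operatorname{dist}(x_n,Z)\to0$.

*Step 5. Show that $\limsup V_n\le V(q)$.*

We separate the indices into runs, as in [9, 18]. Fix $\varepsilon>0$, and call $n$ *high* if $V_n>V(q)+\varepsilon$. By Step 3, a single $G>0$ bounds the subgradients of $V$ at all iterates, and a single $\rho\in(0,1]$ makes (2.7) true at all high indices.

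Suppose that all $n\ge s$ are high for some $s\ge2$. Letting $t\to\infty$ in (2.8) gives $\sum\ell_n<\infty$. By (2.9), this implies $\sum\alpha_n<\infty$, contrary to (c). So infinitely many indices are not high.

For a large high index $t$, let $s$ be the beginning of the run of high indices that contains it. Then $s\to\infty$ as $t\to\infty$, and (2.8) gives
$$V_t\le V(q)+\varepsilon+G\Big(2\ell_{s-1}+C_0\sup_{n\ge s}\operatorname{dist}(x_n,Z)\Big).$$
By Steps 1 and 4, $\limsup V_n\le V(q)+\varepsilon$. Since $\varepsilon$ is arbitrary, every cluster point minimizes $V$ over $Z$. For $V=\frac12\|\cdot-u\|^2$, the only such point is $P_Zu$. $\square$

In a general Hilbert space, an elementary argument is available if the weights do not fall too quickly. The restriction below is a one-sided relative of the condition of Lions [19]. It admits $\alpha_n=n^{-\tau}$ for $0<\tau<1$, and $\alpha_n=c/n$ for $c>b^2/(2a)$.

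**Theorem 2.3.** *Let $f$ be proper, convex and lower semicontinuous on a real Hilbert space, with $Z=\operatorname{argmin}f\neq\emptyset$. Let $\{x_n\}$ be an anchored descent sequence for $V=\frac12\|\cdot-u\|^2$. Suppose that $\alpha_n\to0$ and*
$$\limsup_{n\to\infty}\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)<\frac{2a}{b^2}.$$
*Then $\{x_n\}$ converges strongly to $q=P_Zu$.*

*Proof.* Put $\nu=2a/b^2$. Choose $\eta\in(0,\nu)$ such that $1/\alpha_{n+1}-1/\alpha_n\le\eta$ for large $n$. Then $1/\alpha_n=O(n)$, so $\sum\alpha_n=\infty$. Define
$$E_n=\frac{F_n(x_n)-F_n(q)}{\alpha_n},\qquad E_n'=\frac{F_n(x_{n+1})-F_n(q)}{\alpha_n}.$$
Since $F_n$ is $\alpha_n$-strongly convex, $\alpha_nE_n'\le\|w_{n+1}\|^2/(2\alpha_n)$. With (1.3) and (1.4), this gives $(1+\nu\alpha_n)E_n'\le E_n$. For large $n$, it follows that
$$\begin{aligned}E_{n+1}&\le E_n'+\eta\big(f(x_{n+1})-f(q)\big)\\&=(1+\eta\alpha_n)E_n'+\eta\alpha_n\big(V(q)-V(x_{n+1})\big)\\&\le(1-\gamma_n)E_n+\gamma_n\delta_n,\end{aligned}$$
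where
$$\gamma_n=\frac{(\nu-\eta)\alpha_n}{1+\nu\alpha_n},\qquad\delta_n=\frac{\eta(1+\nu\alpha_n)}{\nu-\eta}\big(V(q)-V(x_{n+1})\big).$$
The sequence $\{\delta_n\}$ is bounded above, and hence so is $\{E_n\}$. The inequalities
$$V(x_n)\le V(q)+E_n,\qquad f(x_n)-f(q)\le\alpha_n(E_n+V(q))$$
show that $\{x_n\}$ is bounded and that its weak cluster points lie in $Z$. Therefore $\liminf V(x_n)\ge V(q)$ and $\limsup\delta_n\le0$.

Lemma 1.3, applied to $(E_n)_+$ with $(\delta_n)_+$ in place of $\delta_n$, gives $\limsup V(x_n)\le V(q)$. Thus $x_n\rightharpoonup q$ and $\|x_n-u\|\to\|q-u\|$, which proves strong convergence. $\square$

Next we apply these theorems to compositions of forward-backward steps. Let $H=H_1\times\dots\times H_m$, where $m\ge1$, and let
$$f(x)=h(x)+\sum_{i=1}^mg_i(x^i).\tag{2.13}$$
Here $h$ is convex with a $\mu$-Lipschitz gradient, $\mu>0$, and each $g_i$ is proper, convex and lower semicontinuous.

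Fix $u,x_1\in H$. To pass from $x_n$ to $x_{n+1}$, start with $y=x_n$ and update every block once, in any order, by
$$y^i\leftarrow(I+U_{n,i}\partial g_i)^{-1}\Big(y^i-U_{n,i}\big(\nabla_ih(y)+\alpha_n(y^i-u^i)\big)\Big).\tag{2.14}$$
The order and the self-adjoint operators $U_{n,i}$ may depend on $n$ and on all earlier iterates.

**Theorem 2.4.** *Let $f$ be as in (2.13), with $Z=\operatorname{argmin}f\ne\emptyset$. Suppose that $rI\le U_{n,i}\le r'I$, where $0<r\le r'<2/\mu$, and that $0<\alpha_n\to0$. Suppose also that one of the following holds:*

(a) *$H$ is finite-dimensional, $\{\alpha_n\}$ is nonincreasing and $\sum\alpha_n=\infty$;*

(b) *$\limsup(1/\alpha_{n+1}-1/\alpha_n)<(2/r'-\mu)/(\sqrt m\,\mu+1/r)^2$.*

*Then the sequence generated by (2.14) converges strongly to $P_Zu$.*

*Proof.* We verify (1.3) and (1.4) by the usual computation; compare [7, 20]. Note that $x_n\in\operatorname{dom}f$ for $n\ge2$. Put $h_n=h+\frac{\alpha_n}2\|\cdot-u\|^2$ and $\Delta^i=x_{n+1}^i-x_n^i$. If $y_i$ denotes the current point just before block $i$ is updated, then
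$$-U_{n,i}^{-1}\Delta^i-\nabla_ih_n(y_i)\in\partial g_i(x_{n+1}^i).$$
By the subgradient inequality and Lemma 1.2, this update lowers $F_n$ by at least
$$\Big(\frac1{r'}-\frac{\mu+\alpha_n}2\Big)\|\Delta^i\|^2.$$
Moreover, the vector $w_{n+1}$ with blocks
$$\nabla_ih_n(x_{n+1})-\nabla_ih_n(y_i)-U_{n,i}^{-1}\Delta^i$$
belongs to $\partial F_n(x_{n+1})$. Since $\|x_{n+1}-y_i\|\le\|x_{n+1}-x_n\|$, it satisfies
$$\|w_{n+1}\|\le\big(\sqrt m(\mu+\alpha_n)+1/r\big)\|x_{n+1}-x_n\|.$$
Hence, for any $0<a<1/r'-\mu/2$ and $b>\sqrt m\,\mu+1/r$, a tail of $\{x_n\}$ is an anchored descent sequence. Theorem 2.2 applies in case (a), and Theorem 2.3 applies in case (b). $\square$

For nonincreasing weights in $(0,1)$, condition (1.1) is thus necessary and sufficient for (2.14) to converge to $P_Zu$ on all finite-dimensional problems. To see necessity, take $H=\mathbb R$, $m=1$, $g_1=0$, $U_{n,1}=1$, $u=1$ and $x_1=0$. For $h(x)=x^2/2$, the iteration is $x_{n+1}=\alpha_n(1-x_n)$, and $x_n\to0$ forces $\alpha_n\to0$. For $h=0$, we have $1-x_{n+1}=\prod_{j\le n}(1-\alpha_j)$, and $x_n\to1$ forces $\sum\alpha_n=\infty$.

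We now return to the common solution problem of Theorem A. For potential operators, its two forward-backward steps can be given unrelated metrics once they are coupled as follows.

**Corollary 2.5.** *Let $A,B:\mathbb R^d\to\mathbb R^d$ be $\beta$-inverse strongly monotone, and let $S:\mathbb R^d\to\mathbb R^d$ be a $\kappa$-strict pseudocontraction. Suppose that $A$, $B$ and $I-S$ are gradients, that $M$ and $W$ are subdifferentials of proper convex lower semicontinuous functions, and that (1.2) holds. Given $u,x_1,y_1\in\mathbb R^d$, put*
$$x_{n+1}=(I+U_nM)^{-1}\Big(x_n-U_n\big(Ax_n+(I-S)x_n+x_n-y_n+\alpha_n(x_n-u)\big)\Big),$$
$$y_{n+1}=(I+U_n'W)^{-1}\Big(y_n-U_n'\big(By_n+y_n-x_{n+1}+\alpha_n(y_n-u)\big)\Big).$$
*Suppose that*

(a) *$U_n,U_n'$ are symmetric matrices whose eigenvalues lie in a fixed compact subset of $(0,2/\mu)$, where $\mu=2+1/\beta+2/(1-\kappa)$;*

(b) *$\{\alpha_n\}$ is positive, nonincreasing and satisfies (1.1).*

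*Then both $\{x_n\}$ and $\{y_n\}$ converge to $P_{\mathcal F}u$.*

*Proof.* Write $A=\nabla h_A$, $B=\nabla h_B$, $I-S=\nabla h_S$, $M=\partial g_1$ and $W=\partial g_2$. The functions $h_A,h_B,h_S$ are convex because their gradients are monotone. The iteration is (2.14) with two blocks, anchor $(u,u)$ and
$$h(x,y)=h_A(x)+h_S(x)+h_B(y)+\tfrac12\|x-y\|^2,$$
whose gradient is $\mu$-Lipschitz. The objective is the sum of $(h_A+g_1)(x)$, $h_S(x)$, $(h_B+g_2)(y)$ and $\frac12\|x-y\|^2$. By (1.2), these four terms can be minimized simultaneously. Hence $Z=\{(z,z):z\in\mathcal F\}$, and $P_Z(u,u)=(P_{\mathcal F}u,P_{\mathcal F}u)$. Theorem 2.4(a) completes the proof. $\square$

Finally, three examples mark the limits of Theorem 2.4(a). Each concerns
$$x_{n+1}=x_n-U_n\xi_n,\qquad\xi_n=Ax_n+\alpha_n(x_n-u),$$
where $A$ is $1$-inverse strongly monotone, $\frac12I\le U_n\le\frac32I$, and the positive weights satisfy (1.1). We put $Z=A^{-1}(0)$.

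**Example 2.6.** *Monotonicity of the weights cannot be replaced by $\sum|\alpha_{n+1}-\alpha_n|<\infty$.*

In $\mathbb R^2$, let $u=(1,0)$, $x_1=0$ and
$$A(y,t)=(\psi(y),0),\qquad\psi(y)=\tfrac13\big(\min\{y_+,1\}\big)^3.$$
Then $A$ is the gradient of a convex function and $P_Zu=0$. For $k\ge10$, choose $N_k\ge1$ so that $N_k$ iterations of $y\mapsto y-\psi(y)$ carry $3/k$ below $1/(2k+2)$. Perform the stages $k=10,11,\dots$ in turn.

Stage $k$ begins with $k$ steps having $\alpha_n=k^{-2}$ and $U_n=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}$. They read
$$y^+=y-\psi(y)+\alpha_n\Big(1-y-\frac t2\Big),\qquad t^+=(1-\alpha_n)t+\frac{\alpha_n}2\Big(1-y-\frac{\psi(y)}{\alpha_n}\Big).$$
It ends with $N_k$ steps having $\alpha_n=k^{-2}/N_k$ and $U_n=I$. They read
$$y^+=y-\psi(y)+\alpha_n(1-y),\qquad t^+=(1-\alpha_n)t.$$

By induction, stage $k$ starts with $0\le y\le1/k$ and keeps $0\le y\le3/k$ and $|t|\le1$. Indeed, a step of the first kind has $\psi(y)/\alpha_n\le9/k$, keeps $y\ge0$ and raises $y$ by at most $\frac32k^{-2}$. Since $y\mapsto y-\psi(y)$ is nondecreasing and nonexpansive, the stage ends with
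$$y\le\frac1{2k+2}+\frac1{k^2}\le\frac1{k+1}.$$

Steps of the first kind satisfy
$$|t^+-\tfrac12|\le(1-\alpha_n)|t-\tfrac12|+6\alpha_n/k.$$
The other steps satisfy the same inequality with the summable errors $\alpha_n/2$ in place of $6\alpha_n/k$. The weights satisfy (1.1) and have summable increments. Lemma 1.3 gives $x_n\to(0,\frac12)\ne P_Zu$.

The remaining examples use the following observation. If $\|p-\xi\|\le\frac12\|\xi\|$, then $U\xi=p$ for some self-adjoint $U$ with $\|U-I\|\le\frac12$. For $p\ne\xi$, take $U=I+\frac{\|p-\xi\|}{\|\xi\|}R$, where $R$ is a self-adjoint isometry carrying the direction of $\xi$ to that of $p-\xi$.

**Example 2.7.** *Finite dimension cannot be omitted.*

Let $H=\mathbb R\times\ell^2$, $u=0$ and $A(t,y)=(0,Dy)$, where $D$ is diagonal with entries $2^{-k-3}$, $k\ge1$. Thus $A$ is the gradient of a convex quadratic function. Take
$$\alpha_n=\frac1{4(n+1)\ln(n+1)},\qquad t_1=0,\qquad y_1=(k^{-2/3})_{k\ge1}.$$
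Since $\|Dy_n\|\le\|\xi_n\|$, we can choose $U_n$ with $U_n\xi_n=\xi_n-(\frac12\|Dy_n\|,0)$. Then
$$y_{n+1}=\big((1-\alpha_n)I-D\big)y_n,\qquad t_{n+1}=(1-\alpha_n)t_n+\tfrac12\|Dy_n\|.$$
Put $\pi_n=\prod_{j<n}(1-\alpha_j)$. For $n<2^{k+1}$, the $k$th coordinate of $y_n/\pi_n$ is at least
$$k^{-2/3}(1-n2^{-k-2})\ge\tfrac12k^{-2/3}.$$
Hence the increasing sequence $t_n/\pi_n$ gains at least $k^{-2/3}/32$ during the steps $2^k\le n<2^{k+1}$. For some $c>0$ and all large $n$, we therefore have $t_n/\pi_n\ge c(\ln n)^{1/3}$ and $\pi_n\ge c(\ln n)^{-1/4}$. So $t_n\to\infty$, although the weights decrease.

**Example 2.8.** *The gradient cannot be replaced by a general inverse strongly monotone mapping.*

In $\mathbb R^2=\mathbb C$, let $Ax=(1+2i)x/10$, $u=0$, $x_1=1$ and $\alpha_n=1/(100n)$. The vector $p=ix_n/5$ satisfies $|p-\xi_n|\le\frac12|\xi_n|$. Thus we can arrange that $x_{n+1}=(1-i/5)x_n$, and then $|x_n|\to\infty$.
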